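# Spectral Confidence Tubes Below the Nyquist Rate: The n log n Law of Sampling from an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonasymptotic confidence tubes for the smoothed spectrum of a band-limited function were recently constructed for a known sampling distribution and noise-free outputs. We remove both requirements and determine how narrow such tubes can be. Let $n$ be the sample size and $N$ the number of resolution cells in the frequency band. If the sampling distribution is unknown and $N\ge n^\gamma$ for some $\gamma>1/2$, the minimax width is of order $\min\{1,\sqrt{N/(n\ln N)}\}$. Hence, uniformly consistent tubes exist if and only if $N=o(n\ln n)$, so a vanishing fraction of the Nyquist rate suffices. With a known distribution, the corresponding condition is $\ln N=o(n)$. The optimal tube is explicit. It combines kernel Kaczmarz iterations with complex step sizes, and it has finite-sample coverage under arbitrary independent symmetric noises. The lower bound holds for all procedures, in every dimension.

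## I. Introduction

Estimating a spectrum from irregularly placed measurements is a basic task of signal processing. When decisions depend on the result, we also need a *region estimate* that is valid at all frequencies simultaneously. The central design question is how many samples this takes.

For reconstructing the signal itself, the classical benchmark is the Nyquist rate. Spectra behave differently. Random sampling can eliminate aliasing [1], and if the sampling density is *known*, importance weighting gives unbiased estimates of a windowed Fourier transform over arbitrarily wide bands [2], [3]. When the inputs are observed rather than designed, these weights are unavailable. They cannot in general be estimated either, since the density may oscillate as fast as the signal. Robins and Ritov [4] identified this obstruction in missing-data problems.

Csáji and Horváth developed nonasymptotic confidence bands for band-limited functions [5], [6]. Their *Minimum-Norm Confidence Envelope* (MiNCE) framework [7] includes strongly consistent tubes for the smoothed spectrum, assuming a known input density and no noise. They leave unknown sampling distributions and convergence rates open. We address both questions for the smoothed spectrum, under their assumption on the signal.

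The logarithmic gain we find has precedents on *discrete* domains, where Good–Toulmin extrapolation [8] and Chebyshev approximation make $n$ samples act like $n\ln n$ [9], [10]. The closest result is due to Zeng et al. [11]. They show that consistent treatment-effect estimation requires $o(n\ln n)$ covariate categories, and leave attainability open. These arguments treat the categories separately, which is impossible here, as a band-limited function cannot be changed on one cell alone. Also related are the use of polynomials of a covariance matrix with fewer samples than dimensions [12], and recent lower bounds for Hölder regression under rough designs [13].

The paper makes three contributions.

1. *Sub-Nyquist tubes.* We construct tubes with finite-sample coverage that use neither the input distribution nor the noise distribution. They shrink whenever $N=o(n\ln n)$.
2. *A matching lower bound.* No tube has worst-case width of smaller order than $\min\{1,\sqrt{N/(n\ln N)}\}$. The main step shows that a sparse Poisson sample can be made uninformative by adding *correctly labeled* points, chosen without seeing that sample.
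3. *The value of knowing the distribution.* With noisy outputs and a known distribution, the minimax width is of order $\min\{1,(\ln N/n)^{1/4}\}$. The same order is attainable without this knowledge when $N\le\sqrt{n\ln N}$.

## II. Band-Limited Functions and Smoothed Spectra

### A. Paley–Wiener Spaces

Let $\mathcal F$ be the unitary Fourier transform, and $\mathcal H_\eta$ the space of $g\in L^2(\mathbb R^d;\mathbb C)$ with $\mathcal Fg$ supported in $[-\eta,\eta]^d$. Its reproducing kernel is $(\eta/\pi)^d\prod_i\operatorname{sinc}(\eta(x_i-x_i'))$, where $\operatorname{sinc}t=\sin t/t$. The reproducing property and $\|g\|_2^2\le\|g\|_1\|g\|_\infty$ give

$$\|g\|_\infty\le(\eta/\pi)^{d/2}\|g\|_2\le(\eta/\pi)^d\|g\|_1,\qquad g\in\mathcal H_\eta.\tag{1}$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$.

### B. Smoothed Spectra

As in the experiments of [7], we use the triangular window $\phi(\omega)=\prod_i(1-|\omega_i|)_+$. Other half-widths reduce to this one by rescaling the inputs. Let $\eta\ge1$ and set

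$$N=\eta^d,\qquad p=\ln(8^dN).$$

Up to a constant, $N$ is the number of resolution cells in the band. It is also the number of Nyquist samples under the main lobe of the spatial window.

Put $w_0(x)=(2\pi)^{-d/2}\prod_i\operatorname{sinc}(x_i/2)$ and $w=(2\pi)^{d/2}w_0^2$. Then $\|w_0\|_2=1$, $\|w\|_1=(2\pi)^{d/2}$ and $w\in\mathcal H_1$. The *smoothed spectrum* of a function or finite measure $g$ is

$$\mathcal Sg(\omega)=(\mathcal Fg\star\phi)(\omega)=\int g(x)w(x)e^{-i\langle\omega,x\rangle}dx.$$

We write $\|\mathcal Sg\|$ for the supremum of $|\mathcal Sg|$ on $[-\eta,\eta]^d$.

**Lemma 1.** *If the random finite measures $d_1,\dots,d_n$ are martingale differences, then*
$$\mathbb E\Big\|\mathcal S\sum_td_t\Big\|^2\le e^2p\sum_t\mathbb E\|w_0d_t\|_1^2.$$

*Proof.* Define $\mathcal S_0$ like $\mathcal S$, with $w_0$ in place of $w$. Then $\mathcal Sg(\omega)$ is the average of $\mathcal S_0g$ over the unit cube centered at $\omega$, so
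$$\|\mathcal Sg\|\le\|\mathcal S_0g\|_{L^p([-2\eta,2\eta]^d)}\le e\|w_0g\|_1.$$
Now use the inequality $\mathbb E\|\sum D_t\|_p^2\le(p-1)\sum\mathbb E\|D_t\|_p^2$, valid for martingale differences in $L^p$ with $p\ge2$ [14]. □

### C. Modulated Periodic Signals

The lower bounds use the envelope $\Phi(x)=\pi^{-d/2}\prod_i\operatorname{sinc}x_i$. It satisfies $\mathcal F\Phi=2^{-d/2}\mathbb I_{[-1,1]^d}$ and $\sum_{k\in\mathbb Z^d}\Phi^2(x+\pi k)=\pi^{-d}$, and it vanishes at $x^\circ=(\pi,0,\dots,0)$. For a trigonometric polynomial $g=\sum_k\hat g_ke^{2i\langle k,x\rangle}$, we therefore have

$$\mathcal S(\Phi g)(2k)=2^{-d/2}\hat g_k.\tag{2}$$

## III. Spectral Confidence Tubes

### A. Data Generation and Main Assumptions

We observe $(x_t,y_t)$, $t=1,\dots,n$, where $y_t=f_*(x_t)+\varepsilon_t$.

**A1.** *The inputs are i.i.d. with an arbitrary distribution $P$ on $\mathbb R^d$. The density of its absolutely continuous part is denoted by $h_*$.*

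**A2.** *The function $f_*\in\mathcal H_\eta$ is real and $f_*^2\le\varrho h_*$, where $\eta$ and $\varrho$ are known.*

**A3.** *Given the inputs, the noises are independent and symmetric about zero.*

Assumption A2 is the signal model of [7], and it implies $\|f_*\|_2^2\le\varrho$. Unlike there, $h_*$ need not be known or positive.

### B. Objectives: Coverage and Width

A *tube* is a data-dependent family of sets $B(\omega)\subseteq\mathbb C$, $\omega\in[-\eta,\eta]^d$. Its *width* is $\sup_\omega\operatorname{diam}B(\omega)$. It is *honest* if
$$\mathbb P\big(\forall\omega:\mathcal Sf_*(\omega)\in B(\omega)\big)\ge1-\alpha$$
for every pair $(f_*,P)$ satisfying A2.

As a benchmark, take i.i.d. Gaussian noises with known variance $\sigma^2$. Let $R(n,N)$ be the infimum, over honest tubes, of the worst-case expected width. Let $R^\circ(n,N)$ be the same quantity when the tube may also depend on $P$.

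### C. Main Result

**Theorem 1.** *Fix $d$, $\varrho>0$, $\sigma>0$, $\alpha\in(0,1/4]$ and $\gamma\in(1/2,1]$. For all $n\ge1$ and $N\ge N_0(d)$, up to factors depending only on the fixed parameters,*

$$R(n,N)\asymp1\wedge\sqrt{\frac N{n\ln N}}\qquad\text{if }N\ge n^\gamma,\tag{3}$$

$$R(n,N)\asymp\Big(\frac{\ln N}n\Big)^{1/4}\qquad\text{if }N\le\sqrt{n\ln N},\tag{4}$$

$$R^\circ(n,N)\asymp1\wedge\Big(\frac{\ln N}n\Big)^{1/4}.\tag{5}$$

*Relation (3) also holds for $\sigma=0$.*

**Corollary 1.** *Let $\sigma>0$, $n\to\infty$ and $N=N(n)\ge N_0$. Then $R\to0$ if and only if $N=o(n\ln n)$, while $R^\circ\to0$ if and only if $\ln N=o(n)$.*

## IV. Construction by Step-Size Extrapolation

We start from the Kaczmarz iteration [15], whose mean error is a polynomial of the unknown covariance operator. Combining runs with different step sizes turns this polynomial into a Chebyshev filter. A taper then localizes the influence of each observation.

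Combining step sizes to cancel bias is familiar from Richardson–Romberg extrapolation [16]. Here the steps are complex and the order grows like $\ln n$.

### A. Kaczmarz Iterations with Complex Steps

Choose a working bandwidth $\beta\ge\eta$ and put $M=\beta^d$. Let $K$ be the kernel of $\mathcal H_{2\beta}$, and write $K_x=K(\cdot,x)$ and $\zeta=K(x,x)=(2\beta/\pi)^d$. On $\mathcal H_{2\beta}$ define
$$A_xg=g(x)K_x/\zeta,\qquad\Sigma=\mathbb EA_{x_1}.$$
Each $A_x$ is an orthogonal projection, so $0\preceq\Sigma\preceq I$. As $K$ is real, these operators are also symmetric for the bilinear form $\int g_1g_2$.

For $z\in\mathbb C$, start from $g_0=0$ and iterate

$$g_t=g_{t-1}+z\,\big(y_t-g_{t-1}(x_t)\big)K_{x_t}/\zeta.\tag{6}$$

Then $g_n=\sum_ty_tV_t^z$, where
$$V_t^z=(z/\zeta)(I-zA_{x_n})\cdots(I-zA_{x_{t+1}})K_{x_t}.$$

Suppose $|1-z|=1/2$ and $e_t=(I-zA_{x_t})e_{t-1}$. Pythagoras' theorem gives $\|e_{t-1}\|_2^2-\|e_t\|_2^2=3|e_{t-1}(x_t)|^2/(4\zeta)$. Since $|z|\le3/2$,

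$$|z|^2\sum_t|e_{t-1}(x_t)|^2\le3\zeta\|e_0\|_2^2.\tag{7}$$

### B. The Extrapolation Filter

Choose an odd $m\le n$ and define

$$u_k=\frac{(-n/m)^k}{\binom nk(2k+1)!}\prod_{i=1}^k\big(m^2-(2i-1)^2\big),\qquad0\le k\le n.$$

Thus $u_0=1$, and $u_k=0$ for $k>m/2$. For a vector-valued polynomial $F(z)=\sum_{k\le n}F_k(1-z)^k$, put $\mathcal L[F]=\sum_ku_kF_k$.

**Lemma 2.** *For every seminorm, $\|\mathcal L[F]\|\le e^{2m}\max_{|1-z|=1/2}\|F(z)\|$. Moreover, $q(s)=\mathcal L[(1-zs)^n]$ satisfies*
$$s\,q(s)^2\le\frac1{mn},\qquad0\le s\le1.$$

The proof is in Appendix A.

### C. The Estimator and Its Error

Let $\chi(x)$ be the positive multiple of $\prod_i\operatorname{sinc}^2(\beta x_i/2)$ with $\|\chi\|_2=1$. Then $\chi\in\mathcal H_\beta$, and
$$v:=\|\chi\|_1^2=(3\pi)^d/M,\qquad v\zeta=6^d.$$
Write $\chi_a=\chi(\cdot-a)$ and $\Gamma=\chi\star\chi$. We have $0\le\Gamma\le1$, $\|\Gamma\|_1=v$ and $\Gamma(x-x')=\int\chi_a(x)\chi_a(x')\,da$. The estimator is

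$$\hat f=\sum_ty_tW_t,\qquad W_t=\Gamma(\cdot-x_t)V_t,\qquad V_t=\mathcal L[V_t^z].$$

**Remark 1.** No complex arithmetic is needed. Let $G$ be the strictly lower triangular part of $[K(x_s,x_t)/\zeta]$. The coefficients of (6) are $z(I+zG)^{-1}y$. Expanding in $1-z$ gives $V_t=\sum_sH_{st}K_{x_s}/\zeta$, where $H=\sum_{k<m/2}(u_k-u_{k+1})G^k(I+G)^{-k-1}$.

Let $\bar f=\sum_tf_*(x_t)W_t$ be the noise-free part of $\hat f$, and $\bar f^z$ its analogue with $V_t^z$ in place of $V_t$. Running (6) on the values of $f_*\chi_a\in\mathcal H_{2\beta}$ produces the errors
$$e_{a,0}=f_*\chi_a,\qquad e_{a,t}=(I-zA_{x_t})e_{a,t-1}.$$
Since $\int\chi_a^2\,da=1$, the integral formula for $\Gamma$ yields

$$f_*-\bar f^z=\int\chi_a\,e_{a,n}\,da.\tag{8}$$

**Lemma 3.** *Under A1 and A2, $\|\mathcal S(f_*-\mathbb E\bar f)\|\le\sqrt{24^d\varrho M/(mn)}$.*

*Proof.* By independence, $\mathbb Ee_{a,n}=(I-z\Sigma)^n(f_*\chi_a)$. Apply $\mathcal L$ to the expectation of (8). With $\psi(x)=w(x)e^{-i\langle\omega,x\rangle}$ and $\Pi$ the projection onto $\mathcal H_{2\beta}$, we get
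$$\mathcal S(f_*-\mathbb E\bar f)(\omega)=\iint U_a\,f_*\,\chi_a\,dx\,da,\qquad U_a=q(\Sigma)\Pi(\psi\chi_a).$$
The inner integral has modulus at most $\|U_af_*\|_2$. By A2 and Lemma 2,
$$\|U_af_*\|_2^2\le\varrho\int|U_a|^2dP=\varrho\zeta\langle\Sigma U_a,U_a\rangle\le\frac{\varrho\zeta}{mn}\|w\chi_a\|_2^2.$$
As $w\chi_a\in\mathcal H_{2\beta}$, (1) gives $\int\|w\chi_a\|_2\,da\le\sqrt{\zeta v}\,\|w\|_1=(12\pi)^{d/2}$. Finally, $(12\pi)^d\zeta=24^dM$. □

**Lemma 4.** *Assume A1 and A2, and let $b_t=\|w_0W_t\|_1$. Then*
$$\mathbb E\|\mathcal S(\bar f-\mathbb E\bar f)\|^2\le2e^2p\,e^{4m}v\varrho.$$
*Furthermore, for every realization of the inputs,*
$$\sum_tb_t^2\le3e^{4m}v,\qquad\sum_tf_*^2(x_t)b_t^2\le3\cdot2^de^{4m}v\varrho.$$

The proof is in Appendix B.

### D. Coverage and Width

Define the computable radius
$$r_n=\sqrt{\frac{24^d\varrho M}{mn}}+e\sqrt{\frac{2p}\alpha}\bigg[\Big(\sum_ty_t^2b_t^2\Big)^{1/2}+3e^{2m}\sqrt{2^dv\varrho}\bigg].$$

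**Theorem 2.** *Assume A1–A3. For all $n$, all $M\ge N$, all odd $m\le n$ and all $\alpha\in(0,1)$,*
$$\mathbb P\big(\|\mathcal S\hat f-\mathcal Sf_*\|\le r_n\big)\ge1-\alpha.$$
*If the conditional noise variances are at most $\sigma^2$, then*

$$\mathbb Er_n\le\sqrt{\frac{24^d\varrho M}{mn}}+Ce^{2m}\sqrt{\frac{(\varrho+\sigma^2)p}{\alpha M}}.\tag{9}$$

*Proof.* Decompose
$$\hat f-f_*=(\mathbb E\bar f-f_*)+(\bar f-\mathbb E\bar f)+\sum_t\varepsilon_tW_t.$$
Lemmas 3 and 4 control the first two terms. Given the inputs and all $|\varepsilon_t|$, the summands of the third are independent and centered. By Lemma 1, the conditional mean of $\|\mathcal S\sum\varepsilon_tW_t\|^2$ is at most $e^2p\sum\varepsilon_t^2b_t^2$. By Lemma 4,
$$\Big(\sum\varepsilon_t^2b_t^2\Big)^{1/2}\le\Big(\sum y_t^2b_t^2\Big)^{1/2}+e^{2m}\sqrt{3\cdot2^dv\varrho}.$$
Markov's inequality, applied at level $\alpha/2$ to each random term, proves coverage. Lemma 4 also gives $\mathbb E\sum y_t^2b_t^2\le3e^{4m}v(\sigma^2+2^d\varrho)$, which implies (9). □

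The disks of radius $r_n$ around $\mathcal S\hat f$ induce magnitude and phase bands as in [7].

## V. Minimax Optimality

### A. Known Sampling Distribution

**Lemma 5.** *Relation (5) holds.*

*Proof.* For the upper bound, truncate the importance-weighted estimator of [2], [3]. Let $D$ be the set $\{h_*\ge b\}$, with a Lebesgue-null set carrying the singular part of $P$ removed. Apply $\mathcal S$ to the measure
$$\frac1n\sum_t\frac{y_t\mathbb I_D(x_t)}{h_*(x_t)}\,\delta_{x_t}.$$
The bias is at most $\sqrt{\varrho b}\,\|w\|_1$. By Lemma 1, the mean squared uniform fluctuation is at most $4e^2p(\varrho+\sigma^2/b)/n$. If $p\le n$, take $b=\sqrt{p/n}$ and use Markov's inequality. Otherwise use the trivial tube given by $|\mathcal Sf_*|\le\sqrt\varrho$.

For the lower bound, let $a\in(0,1]$ and
$$P=a\Phi^2dx+(1-a)\delta_{x^\circ},\qquad f_k=\sqrt{\varrho a}\,\Phi\cos(2\langle k,\cdot\rangle),$$
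where $k\in\{1,\dots,\lfloor(\eta-1)/2\rfloor\}^d$. These pairs satisfy A2, and there are at least $cN$ of them. By (2), their smoothed spectra are $2^{-1-d/2}\sqrt{\varrho a}$-separated. The Kullback–Leibler divergence of each sample law from that of the zero function is at most $n\varrho a^2/\sigma^2$.

Take $a=1\wedge c\sigma\sqrt{\ln N/(\varrho n)}$. By Fano's inequality, every estimator of $k$ errs with average probability at least $1/2$. A tube that covers and is narrower than the separation identifies $k$. Hence, for some $k$, the width is at least the separation with probability at least $1/4$. □

**Remark 2.** The squared MiNCE radius is proportional to an upper confidence bound for $\|f_*\|_2^2$ minus the energy of the projection of $f_*$ onto an $n$-dimensional space determined by the inputs. The functions $f_k$ are orthogonal, so on average this projection retains at most a fraction $Cn/N$ of their energy. Taking $a=1$ shows that MiNCE tubes do not shrink uniformly when $N/n\to\infty$, even with a known density and no noise.

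### B. Hiding a Poisson Sample

Let $\mathbb T=(\mathbb R/T\mathbb Z)^d$. For a finite multiset $Y\subset\mathbb T$, write $(Y,g)$ for the unordered collection of labeled points $(x,g(x))$, $x\in Y$.

**Theorem 3.** *There are positive constants $\lambda,B_*,c_*,C_*$, depending only on $d$, with the following property. For every sufficiently large power $T$ of $64$, there is a random pair $(g,X)$, where $X\subset\mathbb T$ is finite and $g$ is a real trigonometric polynomial with frequencies in $[-B_*,B_*]^d$ and $|g|\le1$, such that:*

*(i) with probability at least $0.95$, we have $T^{-d}\int g\ge c_*$ and $|X|\le C_*T^d$;*

*(ii) if $\Xi$ is a Poisson process of intensity $\lambda$, independent of $(g,X)$, then the total variation distance between the laws of $(X\cup\Xi,g)$ and $(X\cup\Xi,-g)$ tends to zero as $T\to\infty$.*

The labels on $\Xi$ alone would reveal the sign of $\int g$. The extra points conceal it, although they do not depend on $\Xi$. The proof is in Appendix C.

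### C. Unknown Sampling Distribution

The next lemma shows that a uniform sampling component can be traded for random atoms. Put
$$\nu_i=(i+\tfrac12)\pi,\qquad a_i=\frac{4(-1)^i\sin(\nu_i/2)}{\nu_i^4}\quad(i\ge0),\qquad p_k(s)=\frac{e^{-s}s^k}{k!}.$$

**Lemma 6.** *For $\tau\ge1$,*
$$\sum_{k\ge1}\Big|\mathbb I\{k=1\}-\tau^2\sum_{i\ge0}a_i\,p_k(\nu_i^2/\tau^2)\Big|\le Ce^{-\tau^2/32}.$$

This is a form of the moment matching used in [10], [11]. Its proof is in Appendix D.

**Theorem 4.** *For $\alpha\le1/4$, $\sigma\ge0$, $n\ge1$ and $N\ge N_0(d)$,*
$$R(n,N)\ge c\sqrt\varrho\,\Big(1\wedge\sqrt{\frac N{n\ln N}}\Big).$$

*Proof.* Let $T$ be the largest power of $64$ with $B_*T/\pi+1\le\eta$, so that $T^d\asymp N$. Take $(g,X)$ from Theorem 3 and set
$$\tau^2=64\ln T^d,\qquad\bar a=\sum_i|a_i|,\qquad\delta=\lambda/(\bar a\tau^2).$$

*Two random intensities.* Give each point of $X\cup\Xi$ an independent mass, equal to $\nu_i^2/\tau^2$ with probability $|a_i|/\bar a$. Call the resulting atomic measure $\mu'$.

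Define $\mu$ by keeping the atoms on $X$ and replacing those on $\Xi$ with two components. The first is the measure $\delta\,dx$. The second consists, for each $i$, of atoms of mass $\nu_i^2/\tau^2$ on an independent Poisson process of intensity $\lambda(|a_i|-a_i)/\bar a$.

Let $Y$ and $Y'$ be conditionally Poisson with intensities $\mu$ and $\mu'$. In both, the part not arising from $X$ is independent of $g$ and of the part arising from $X$. It is a Poisson process of pairs (location, multiplicity $k\ge1$). By Lemma 6, the intensities of these two processes differ by a signed measure of total variation at most $CT^de^{-\tau^2/32}=CT^{-d}$. So the laws of $(g,Y)$ and $(g,Y')$ are within $CT^{-d}$.

The labeled sample $(Y',\pm g)$ is obtained from $(X\cup\Xi,\pm g)$ by drawing independent multiplicities. By Theorem 3(ii), the laws of $(Y,g)$ and $(Y,-g)$ are therefore at distance $o(1)$.

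Since $\sum|a_i|\nu_i^2<\infty$, Markov's inequality gives an event $\Omega$ of probability at least $0.94$ on which
$$T^{-d}\int g\ge c_*,\qquad\mu(\mathbb T)\le D:=CT^d/\tau^2.$$

*Transfer to $\mathbb R^d$.* Rescale the torus to period $\pi$, and lift a point $x$ to $x+\pi k$ with probability $\pi^d\Phi^2(x+\pi k)$. The image $\tilde\mu$ of $\mu$ dominates $\delta T^d\Phi^2dx$. Define
$$P=\frac{\tilde\mu+200n\,\delta_{x^\circ}}{\mu(\mathbb T)+200n},\qquad f=\sqrt{\varrho a}\,\Phi g,\qquad a=\frac{\delta T^d}{D+200n}\asymp1\wedge\frac N{n\ln N}.$$
On $\Omega$, both pairs $(\pm f,P)$ satisfy A2, and (2) gives $\mathcal Sf(0)\ge\Delta:=2^{-d/2}c_*\sqrt{\varrho a}$.

Let $\mathbb Q_\pm$ be the mixture law of $n$ observations from $(\pm f,P)$. It can be simulated from $(Y,\pm g)$. Lift the points, multiply their labels by $\sqrt{\varrho a}\,\Phi$, and add a $\mathrm{Poisson}(200n)$ number of copies of $(x^\circ,0)$. Then shuffle, keep $n$ points and add noise. Fewer than $n$ points are available with probability at most $0.01$. Hence $\mathbb Q_+$ and $\mathbb Q_-$ are within $0.03$ when $N\ge N_0$.

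*Conclusion.* For an honest tube, $B(0)$ meets $[\Delta,\infty)$ with $\mathbb Q_+$-probability at least $0.94(1-\alpha)\ge0.7$. Likewise, it meets $(-\infty,-\Delta]$ with $\mathbb Q_-$-probability at least $0.7$. Under the plus hypothesis, both events occur together with $\Omega$ with probability at least $0.7+0.67-1-0.06=0.31$. So the expected width is at least $0.6\Delta$ for some admissible pair. □

**Remark 3.** For $\sigma>0$, both lower bounds persist if $P$ must have a positive density, as in [7]. Convolve $f$ and $P$ with a narrow Gaussian. Jensen's inequality preserves A2. The admissible functions are uniformly Lipschitz, so the new sample is arbitrarily close in total variation to the old one with jittered inputs. The smoothed spectra also change arbitrarily little. For $\sigma=0$, our proof of Theorem 4 does use atoms.

### D. Proof of Theorem 1 and Corollary 1

The lower bounds follow from Theorem 4, Lemma 5 and $R\ge R^\circ$. For the upper bound in (4), use (9) with $m=1$ and $M=\sqrt{n\ln N}$.

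For (3), the trivial tube suffices when $N>n^2$. Otherwise take $M=N$, and let $m$ be the smallest odd integer not below $\frac14(\gamma-\frac12)\ln n$. The first term of (9) has the required order. The ratio of the second term to the first is $O(n^{-(\gamma-1/2)/2}\ln n)$.

For the corollary, $R$ is nondecreasing in $N$, so $R(n,N)\le R(n,n)\to0$ when $N\le n$. For $N\ge n$, use (3) and $1\wedge N/(n\ln N)\asymp1\wedge N/(n\ln n)$. The claim about $R^\circ$ follows from (5). □

## VI. Conclusions

With $n$ random samples, simultaneous spectral inference is possible for $e^{o(n)}$ resolution cells if the sampling distribution is known, and for exactly $o(n\ln n)$ cells if it is not. The latter limit is attained by an estimator that is linear in the outputs, with a computable radius.

The constants were not optimized, and we make no claim about the size of the gain for moderate samples. In the transition range $\sqrt{n\ln n}\ll N\le n^{1/2+o(1)}$, our bounds may differ by a factor of order at most $\sqrt{\ln n}$. The exact order there remains open.

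## References

[1] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. SIAM*, vol. 8, 1960.

[2] A. Tarczynski and N. Allay, "Spectral analysis of randomly sampled signals: Suppression of aliasing and sampler jitter," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[3] A. Tarczyński and D. Qu, "Optimal random sampling for spectrum estimation in DASP applications," *Int. J. Appl. Math. Comput. Sci.*, vol. 15, 2005.

[4] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Stat. Med.*, vol. 16, 1997.

[5] B. Cs. Csáji and B. Horváth, "Nonparametric, nonasymptotic confidence bands with Paley-Wiener kernels for band-limited functions," arXiv:2206.13629.

[6] B. Cs. Csáji and B. Horváth, "Derandomizing simultaneous confidence regions for band-limited functions by improved norm bounds and majority-voting schemes," arXiv:2506.17764.

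[7] B. Cs. Csáji and B. Horváth, "MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra," arXiv:2609.09436.

[8] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[9] A. Orlitsky, A. T. Suresh and Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, vol. 113, 2016.

[10] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[11] Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy, "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.

[12] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[13] P. M. Aronow and P. Lopatto, "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

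[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[15] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[16] A. Dieuleveut, A. Durmus and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

[17] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Comm. Math. Phys.*, vol. 103, 1986.

## Appendix A: Proof of Lemma 2

Since $\binom nk\ge(n/k)^k$ and $(2k+1)!\ge k!\,k^k$, we have $|u_k|\le m^k/k!$. Cauchy's formula gives $\|F_k\|\le2^k\max_{|1-z|=1/2}\|F(z)\|$. Summing proves the first claim.

For $0<s<1$, put $t=s/(1-s)$ and $x=\sqrt{nt/m}$. Expand $(1-zs)^n=(1-s+s(1-z))^n$. The power series of $\sin(m\arcsin x)=\pm T_m(x)$, where $T_m$ is the Chebyshev polynomial, gives
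$$q(s)=(1+t)^{-n}\sum_k\binom nku_kt^k=\pm(1+t)^{-n}\frac{T_m(x)}{mx}.$$
By Bernoulli's inequality,
$$|T_m(x)|\le\max\{1,2x\}^m\le(1+x^2)^m\le(1+mx^2/n)^n=(1+t)^n.$$
Thus $s\,q(s)^2\le t/(mx)^2=1/(mn)$. The endpoints follow by continuity. □

## Appendix B: Proof of Lemma 4

Fix $z$ with $|1-z|=1/2$. The conditional expectation of (8) given $x_1,\dots,x_t$ is $\int\chi_a(I-z\Sigma)^{n-t}e_{a,t}\,da$. The increments of this martingale are $\mathbb E[d_t\mid x_1,\dots,x_{t-1}]-d_t$, where
$$d_t=\frac z\zeta\,\big[(I-z\Sigma)^{n-t}K_{x_t}\big]\cdot\int\chi_a\,e_{a,t-1}(x_t)\,da.$$
The bracket has $L^2$ norm at most $\sqrt\zeta$, because $|1-zs|\le1$ on $[0,1]$. The last factor is a convolution with $\chi$. The Cauchy–Schwarz and Young inequalities, followed by (7), give
$$\sum_t\|d_t\|_1^2\le\frac{v|z|^2}\zeta\int\sum_t|e_{a,t-1}(x_t)|^2da\le3v\int\|f_*\chi_a\|_2^2\,da\le3v\varrho.$$
Centering costs a factor of at most $4$, and $\|w_0\|_\infty^2=(2\pi)^{-d}\le1/6$. So Lemma 1 gives $\mathbb E\|\mathcal S(\bar f^z-\mathbb E\bar f^z)\|^2\le2e^2pv\varrho$. Lemma 2, with the seminorm $(\mathbb E\|\mathcal S\cdot\|^2)^{1/2}$, proves the first claim.

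By symmetry of the projections,
$$V_t^z(x)=(z/\zeta)\big[(I-zA_{x_{t+1}})\cdots(I-zA_{x_n})K_x\big](x_t).$$
Applying (7) in reverse order, with $e_0=K_x$, gives $\sum_t|V_t^z(x)|^2\le3$. Hence $\sum_tV_t(x)^2\le3e^{4m}$ for all $x$. By Cauchy–Schwarz,
$$b_t^2\le v\int\Gamma(x-x_t)\,w_0(x)^2\,V_t(x)^2\,dx.$$
Summing proves the second claim.

For the third, $f_*^2\,\Gamma(x-\cdot)\in\mathcal H_{3\beta}$, so (1) gives
$$f_*^2(x_t)\Gamma(x-x_t)\le(3\beta/\pi)^d(f_*^2\star\Gamma)(x).$$
The right side does not depend on $t$, and its integral is at most $9^d\varrho$. Therefore $\sum_tf_*^2(x_t)b_t^2\le3e^{4m}v\,(9/(2\pi))^d\varrho$, and $9/(2\pi)<2$. □

## Appendix C: Proof of Theorem 3

Notation introduced in this appendix is local to it. We first build a sparse set $S$ and a function $g$ with positive mean whose values on $S$ are symmetrically distributed. We then show that, given $g$, the set $S$ can be written as $X\cup\Xi$, up to a negligible error.

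Write $T=64^{l_1}$. For $l_0\le l\le l_1$, partition $\mathbb T$ into grid cubes of side $64^l$, called cubes of *level* $l$. Here $l_0$ is a sufficiently large constant depending on $d$, and the constants $c,C$ do not depend on it. Two cubes of the same level are *neighbors* if they touch or coincide.

### Step 1: Decomposing the Poisson Process

Consider signed measures on finite multisets of $\mathbb T$, multiplied by convolution with respect to union. The unit is $1=\delta_\emptyset$. After normalization, positive measures are laws of point processes, and products are laws of independent unions. The norms
$$\|b\|_l=\int e^{2^{-l}|S|}\,|b|(dS)$$
are submultiplicative. Put $\delta_l=e^{-(3/2)^l}$ and $Q_l=2^{3^dl+2}$.

We attach to each cube $I$ of level $l$ a positive measure $b_I$ on nonempty multisets of $I$, with $\|b_I\|_l\le\delta_l$. At level $l_0$, let $1+b_I$ be proportional to the law of $\Xi\cap I$. The bound holds if $\lambda$ is small enough.

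Given $b_I$, let $a_I$ be its restriction to multisets of at most $4^l$ points, and put $G_I=1-a_I+Q_la_Ib_I$. Then $(1+b_I)G_I=1+r_I$, where
$$r_I=(b_I-a_I)+(Q_l-1)a_Ib_I+Q_la_Ib_I^2\ge0,$$
$$\|r_I\|_{l+1}\le e^{-2^{l-1}}\delta_l+2Q_l\delta_l^2.$$
For a cube $I'$ of level $l+1$, define $1+b_{I'}=\prod(1+r_I)$, the product being over its $64^d$ children. For large $l_0$, this gives $\|b_{I'}\|_{l+1}\le\delta_l^{3/2}=\delta_{l+1}$. Telescoping over all levels,

$$\operatorname{Law}(\Xi)\cdot\prod_IG_I\ \propto\ 1+r_{\mathbb T},\tag{10}$$

and the mass of $r_{\mathbb T}$ tends to zero as $T\to\infty$.

Let $q_0=2^{3^d+1}$. Draw independent multisets $S_I$ with laws proportional to $1+q_0a_I$. Write $\mathbf S=(S_I)$ and $S=\bigcup_IS_I$. Call $I$ *occupied* if $S_I\ne\emptyset$. This has probability at most $q_0\delta_l$, so $\mathbb E|S|\le CT^d$.

### Step 2: Bumps That Vanish on $S$

Let $|x|$ be the sup-distance from $x$ to $0$ on $\mathbb T$. For $0\le l\le l_1$, define
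$$\theta_l(x)=\prod_{i=1}^d\bigg(\frac{\sin(\pi x_i/8^l)}{(T/8^l)\sin(\pi x_i/T)}\bigg)^{2d+2}.$$
This trigonometric polynomial has bandwidth at most $C8^{-l}$. It satisfies $\theta_l(0)=1$ and $0\le\theta_l(x)\le1\wedge(8^l/|x|)^{2d+2}$.

For non-neighboring cubes of level $l$, let $t(I,I')$ be the supremum of $\theta_l(x-x')$ over $x\in I$ and $x'\in I'$. Then
$$\sum_{I'}t(I,I')\le\tau_l:=C\,64^{-l(d+1)}.$$

A *color* $\kappa$ consists of a level $l$, one of the $2^d$ parity classes of cubes of that level, and an index $i\le4^l$. For a cube $I$ in that class, let $z_I$ be the $i$th point of $S_I$ in lexicographic order, if it exists. Every point of $S$ has a color, and distinct cubes of one class are not neighbors.

For an integer point $j\in\mathbb T$, let $I_0$ be the level-$l$ cube containing $j$. Define
$$F_{j,\kappa}(x)=\theta_l(j-x)+\sum_{k\ge1}(-1)^k\sum_{I_1,\dots,I_k}\theta_l(j-z_{I_1})\,\theta_l(z_{I_1}-z_{I_2})\cdots\theta_l(z_{I_k}-x).$$
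The inner sum runs over cubes of the class that are not neighbors of $I_0$, with consecutive cubes distinct. A term is zero if one of its points does not exist.

Each term is bounded by the *path weight* $\prod_{r=1}^kt(I_{r-1},I_r)$, so the series converges. It vanishes at $z_I$ for every admissible $I$. Indeed, the terms of order $k$ that end in $I$ cancel the terms of order $k-1$ that do not.

Put
$$F_j=\theta_0(\cdot-j)\prod_\kappa F_{j,\kappa}.$$
Its bandwidth is at most $C+C\sum_l4^l8^{-l}\le C$. Call $j$ *good* if no cube containing $j$ has an occupied neighbor. **For good $j$, the function $F_j$ vanishes on $S$.**

Expand the product and group its terms by the set $J$ of visited cubes. This gives $F_j=\sum_JF_{j,J}$, where $F_{j,J}$ depends only on $(S_I)_{I\in J}$ and
$$|F_{j,J}|\le c_{j,J}\,\theta_0(\cdot-j).$$
Here $c_{j,J}$ is the corresponding deterministic sum of products of path weights, and $c_{j,\emptyset}=1$. We have

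$$\sum_{J\ne\emptyset}9^{|J|}c_{j,J}\le\prod_{l\ge l_0}(1-9\tau_l)^{-2^d4^l}-1,\tag{11}$$

which tends to zero as $l_0\to\infty$. For a cube $I$ of level $l$, we also have

$$\sum_j\sum_{J\ni I}9^{|J|}c_{j,J}\le2\cdot4^l\,64^{ld}\sum_{k\ge1}k(9\tau_l)^k\le C.\tag{12}$$

To see (12), choose a color whose path visits $I$, the length $k$ of that path, and the position of $I$ in it. Sum outwards from $I$ in both directions, and choose $j\in I_0$. By (11), the other colors contribute a factor of at most $2$.

Finally, $0\le F_{j,\emptyset}\le1$ and $F_{j,\emptyset}(j)=1$. Bernstein's derivative inequality gives $\int F_{j,\emptyset}\ge c$. By (11), for large $l_0$ and every $\mathbf S$,

$$c\le\int F_j\le C.\tag{13}$$

### Step 3: Hiding the Bumps in Bounded Noise

The oversampled Shannon expansion provides a grid $\mathcal G\subset\mathbb T$ of constant mesh and a real trigonometric polynomial $\varphi$ of constant bandwidth $B_*$, such that
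$$F_j=\sum_{y\in\mathcal G}F_j(y)\,\varphi(\cdot-y).$$
Taking $\varphi$ to be the periodization of a fixed Schwartz function, we have $\sum_y|\varphi(x-y)|\le C$ and $\int|\varphi|\le C$.

Put $\alpha_{jy}=(1+|y-j|)^{-d-1}$. On $[-1,1]^{\mathcal G}$ consider the even probability densities
$$D(u)=\prod_y\cos^2(\pi u_y/2),\qquad D_j=Z_j^{-1}\sum_y\alpha_{jy}|\partial_yD|,$$
where $Z_j=2\sum_y\alpha_{jy}\le C$. Given $\mathbf S$, draw independent vectors $u^j$ with densities

$$D_j-\epsilon\sum_y\frac{F_j(y)}{\alpha_{jy}}\,\partial_yD=D_j\cdot\Big(1+\sum_Jv_{j,J}\Big).\tag{14}$$

Here $v_{j,J}$ is the contribution of $F_{j,J}$. Since $\theta_0(y-j)\le C\alpha_{jy}^2$,

$$|v_{j,J}|\le\bar v_{j,J}:=C\epsilon\,c_{j,J}.\tag{15}$$

Thus (14) is a probability density for a small constant $\epsilon>0$. Set
$$g_j=\sum_y\alpha_{jy}u_y^j\,\varphi(\cdot-y).$$
Then $\sum_j|g_j|\le C$ and $\int|g_j|\le C$. Integration by parts gives $\mathbb E[g_j\mid\mathbf S]=\epsilon F_j$.

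The perturbation in (14) is a directional derivative of $D$. Moving $u^j$ in that direction changes $g_j$ by a multiple of $F_j$. If $j$ is good, this leaves $g_j|_S$ unchanged, so the perturbation integrates to zero against every bounded function of $g_j|_S$. **For good $j$, the conditional law of $g_j|_S$ is therefore symmetric**, as it is under $D_j$.

### Step 4: Symmetrizing the Remaining Bumps

Given $\mathbf S$, draw a sign $s_{I,I'}$ for each ordered pair of neighbors, independently of each other and of the $u^j$. The sign is uniform if $I$ is occupied. Otherwise it equals $-1$ with probability $2^{-l}$, where $l$ is the level of $I$. Define
$$s_j=\prod_{(I,I'):\,j\in I'}s_{I,I'},\qquad g=\sum_js_jg_j.$$

The indices that are not good are those lying in a cube with an occupied neighbor. The maximal such cubes $I'$ are disjoint. For each of them, choose one occupied neighbor $I$ and reverse $s_{I,I'}$. This preserves the conditional law of the signs, and it reverses $s_j$ exactly when $j$ is not good. Together with Step 3, this shows that

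$$(S,g)\text{ and }(S,-g)\text{ have the same law.}\tag{16}$$

Next, $\mathbb P(s_j=-1)\le3^d\sum_{l\ge l_0}(2^{-l}+q_0\delta_l)$, which is arbitrarily small for large $l_0$. By (13) and Markov's inequality, $\sum_js_j\int F_j\ge cT^d$ with probability at least $0.99$. Given $\mathbf S$ and the signs, $\int g$ has mean $\epsilon\sum_js_j\int F_j$ and variance at most $CT^d$. Hence, for large $T$,

$$\mathbb P\Big(\int g\ge c\epsilon T^d\Big)\ge0.98.\tag{17}$$

### Step 5: A Positivity Lemma

**Lemma 7.** *Fix the vectors $u^j$, and let $H(\mathbf S)=\prod_j(1+\sum_Jv_{j,J})$. Let $\tilde E$ denote integration over $\mathbf S$ against a product of real signed measures, one for each cube, each of mass $1$ and total variation at most $3$. If $\epsilon$ is a sufficiently small constant, then $\tilde EH>0$.*

*Proof.* We use a polymer expansion of the type in [17]. Call the indices $j$ and the cubes *elements*, and call $\{j\}\cup J$ the *support* of the term $v_{j,J}$. By (11), (12) and (15), we can choose $\epsilon$ so that every element $e$ satisfies

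$$\sum_{(j,J):\,e\in\{j\}\cup J}9^{|J|+1}\,\bar v_{j,J}\le\tfrac12.\tag{18}$$

Join two terms if their supports intersect. We first claim that

$$1+\sum_\gamma\prod_{(j,J)\in\gamma}6^{|J|+1}\bar v_{j,J}\le\tfrac32,\tag{19}$$

where $\gamma$ runs over connected families of terms whose joint support contains $e$.

Let $Y_k$ be the maximum over $e$ of the left side, restricted to families of at most $k$ terms. Remove from $\gamma$ one term containing $e$. The remaining components attach to distinct elements of that term's support. Thus
$$Y_{k+1}\le1+\max_e\sum_{(j,J):\,e\in\{j\}\cup J}(6Y_k)^{|J|+1}\bar v_{j,J}.$$
Since $Y_0=1$, (18) proves (19) by induction.

For a set $U$ of elements, let $Z(U)=\tilde E\prod_{j\in U}(1+\sum_{J\subseteq U}v_{j,J})$, so that $Z(\emptyset)=1$. We show by induction on $|U|$ that $Z(U)\ge Z(U\setminus e)/2>0$ for $e\in U$. Expanding the product and separating the component that contains $e$ gives
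$$Z(U)=Z(U\setminus e)+\sum_\gamma\tilde E\Big[\prod_\gamma v_{j,J}\Big]\,Z(U\setminus\operatorname{supp}\gamma),$$
where the sum runs over some of the families in (19). The signed expectation has modulus at most $3^{|\operatorname{supp}\gamma|}\prod_\gamma\bar v_{j,J}$. By induction,
$$0<Z(U\setminus\operatorname{supp}\gamma)\le2^{|\operatorname{supp}\gamma|}Z(U\setminus e).$$
So (19) bounds the modulus of the sum by $Z(U\setminus e)/2$. Taking $U$ to contain all elements proves the lemma. □

### Step 6: Extracting the Poisson Process

Condition on all signs and all vectors $u^j$, which determine $g$. For one sign $s_{I,I'}$, the likelihood ratio of "$I$ occupied" to "$I$ empty" lies in $[1/2,2^{l-1}]$. Each cube has at most $3^d$ neighbors. Thus the conditional law of $\mathbf S$ is proportional to
$$H(\mathbf S)\,\bigotimes_I(1+q_Ia_I)(dS_I),\qquad2\le q_I\le Q_l/2.$$
Let $\mathbb S$ be the resulting conditional law of $S$. We claim that $\mathbb S\cdot\prod_IG_I$ is a positive measure.

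Consider first one cube, dropping its indices. For a function $h$ of $S_I$, write $[ha]$ for the measure with density $h$ relative to $a$, and put $h_0=h(\emptyset)$. Then
$$\begin{aligned}(h_0+q[ha])(1-a+Qab)={}&h_0+[(qh-h_0)a]+[(Qh_0-qh)a]\,a\\&+Qh_0\,a(b-a)+Qq\,[ha]\,ab.\end{aligned}$$
Each of the five terms is a positive mixture of configurations, weighted by one of the functionals
$$h(\emptyset),\qquad h(S_I),\qquad\frac{q\,h(S_I)-h(\emptyset)}{q-1},\qquad\frac{Q\,h(\emptyset)-q\,h(S_I)}{Q-q}.$$
Since $2\le q\le Q/2$, all four have mass $1$ and total variation at most $3$.

Applying this identity in every coordinate of $H$ writes $\mathbb S\cdot\prod_IG_I$ as a positive mixture of configurations with weights of the form $\tilde EH$. Lemma 7 proves the claim. The total mass is nonzero, since each $G_I$ has positive mass.

Draw $X$ conditionally from the normalization of this measure, and draw $\Xi$ independently. By (10), the joint law of $g$ and $X\cup\Xi$ equals that of $g$ and $S\cup S'$. Here $S'$ is independent of $g$ and $S$, with law proportional to $1+r_{\mathbb T}$, so $\mathbb P(S'\ne\emptyset)\to0$.

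Now (ii) follows from (16). Part (i) follows from (17), the bound $\mathbb E|S|\le CT^d$ and Markov's inequality. Dividing $g$ by a constant ensures $|g|\le1$. □

## Appendix D: Proof of Lemma 6

For arbitrary signs $s_k$, put $G(t)=\sum_{k\ge1}s_kp_k(t^2)$. This entire function is even, satisfies $G(t)=s_1t^2+O(t^4)$, and obeys
$$|G(t)|\le e^{|t|^2-\operatorname{Re}t^2}=e^{2(\operatorname{Im}t)^2}.$$
Integrate
$$\frac{G(t)\operatorname{sinc}(\tau t/2)}{t^3\cos(\tau t)}$$
around the rectangle $|\operatorname{Im}t|\le\tau/8$, $|\operatorname{Re}t|\le k\pi/\tau$, and let the integer $k$ tend to infinity. The vertical sides contribute $o(1)$. On the horizontal sides, the modulus of the integrand is at most
$$\frac{e^{\tau^2/32}\,e^{\tau^2/16}}{|t|^3\sinh(\tau^2/8)}\le\frac{Ce^{-\tau^2/32}}{|t|^3}.$$
The residue at $0$ is $s_1$, and the residues at $\pm\nu_i/\tau$ sum to $-\tau^2a_iG(\nu_i/\tau)$. Therefore
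$$\Big|s_1-\tau^2\sum_ia_iG(\nu_i/\tau)\Big|\le Ce^{-\tau^2/32}.$$
Maximizing over the signs proves the lemma. □
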